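\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pim}{\pi_{\min}}
\newcommand{\ea}{\bm{\epsilon}\cdot\bm{\alpha}}
\newcommand{\db}{\bm{\delta}\cdot\bm{\beta}}
\newcommand{\dbi}{\bm{\delta}\cdot\bm{\beta}^{-1}}
\newcommand{\RM}{\overline{R}^{M}}
\newcommand{\RW}{\overline{R}^{W}}

\title{Ranks in Tiered Random Matching Markets:\\
A Short Proof by Counting Couples}
\author{Claude}
\date{Autonomous unpublished manuscript}

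\begin{document}

\maketitle

\begin{abstract}
Consider a stable marriage market with $n$ men and $n$ women, in which each side is split into a fixed number of tiers with fixed proportions and fixed positive scores. Agents independently draw complete preference lists by sampling the other side in proportion to score. Ashlagi, Braverman, Saberi, Thomas and Zhao found the asymptotic average rank of every tier in the man-optimal stable matching, and the limiting probability that a woman marries into a given tier.

We give a short, self-contained proof of these results. A martingale relates the number of proposals a tier of men makes to the number of women it marries. The second number is just the size of the tier, so we can solve for the first. The argument also shows that the number of couples between any two tiers concentrates, as those authors conjectured.
\end{abstract}

\section{Introduction}

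The deferred acceptance algorithm (DA) of~\cite{GS62} finds the stable matching that is best for the proposing side. When $n$ men propose to $n$ women and all preferences are uniformly random, men rank their partners about $\ln n$ on average, and women about $n/\ln n$~\cite{Pit89}. Ashlagi, Braverman, Saberi, Thomas and Zhao~\cite{ABSTZ} determined how these ranks change when some agents are more popular than others.

In their \emph{tiered market}, tier $i$ of the women has $\epsilon_i n$ members with public score $\alpha_i$, and tier $j$ of the men has $\delta_j n$ members with public score $\beta_j$. The positive vectors $\bm\epsilon,\bm\alpha,\bm\delta,\bm\beta$ are fixed while $n\to\infty$. Each agent independently ranks the whole opposite side by sampling without replacement, in proportion to score. Writing $\bm\beta^{-1}=(1/\beta_j)_j$, their main results are the following statements about the man-optimal stable matching, for every fixed $\eta>0$.
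\begin{enumerate}[label=(\roman*)]
\item (Theorem~\ref{thm:men}.) With probability tending to $1$, the men of tier $j$ have average rank within a factor $1\pm\eta$ of
\[
\rho^M_j:=\frac{\ea}{\alpha_{\min}}\cdot\frac{1}{\dbi}\cdot\frac{\ln n}{\beta_j}.
\]
\item (Theorem~\ref{thm:women}.) With probability tending to $1$, the women of tier $i$ have average rank within a factor $1\pm\eta$ of
\[
\rho^W_i:=(\db)(\dbi)\,\frac{\alpha_{\min}}{\alpha_i}\cdot\frac{n}{\ln n}.
\]
\item (Theorem~\ref{thm:types}.) A given woman of tier $i$ marries a man of tier $j$ with probability tending to $\delta_j$.
\end{enumerate}
These are Theorems 4.8, 5.1 and 5.2 of~\cite{ABSTZ}. We prove all three under the same hypotheses. In (i) and (ii) we bound the expected absolute relative error by $O(1/\sqrt{\ln n})$, which gives both concentration and the asymptotics of the expected ranks.\footnote{On the way to (i), \cite[Theorem 4.7]{ABSTZ} estimates a man's \emph{expected} rank with the finer relative error $O(1/\ln n)$. We neither need nor reprove that error term.} In (iii) we also show that the number of couples between tiers $i$ and $j$ concentrates around $\epsilon_i\delta_j n$. This is conjectured in~\cite[Appendix H]{ABSTZ}.

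\subparagraph*{Intuition.}
Let $S_j$ be the number of proposals that the men of tier $j$ make in DA, which is also the sum of their ranks. Give each proposal a weight equal to the score of its sender, so that the total weight is $G=\sum_j\beta_jS_j$. All men sample women from the same distribution. A typical woman should therefore receive a fraction $\beta_jS_j/G$ of her weight from tier $j$. She chooses among her proposers in proportion to weight, so about this fraction of the women should marry into tier $j$. But everyone marries, so the fraction of women who marry into tier $j$ is exactly $\delta_j$. Hence $S_j$ should be proportional to $\delta_j/\beta_j$. The total $\sum_jS_j$ is essentially a coupon collector time, and this gives (i).

\subparagraph*{Techniques.}
The proof in~\cite{ABSTZ} runs in the opposite direction: it computes the ranks of individual men first and deduces the match types last. It analyzes rejection chains to show that no man makes more than $O(\ln^2 n)$ proposals. It then holds out two men, shows that the others reach a ``smooth'' state, compares the two ranks with geometric variables, controls later displacements, and bounds the covariance of the two ranks.

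Our proof has none of these steps. Two observations make the intuition above rigorous.
\begin{itemize}
\item The proposals a woman receives depend on her earlier decisions, so we cannot treat her set of proposers as fixed. However, the quantity
\[
(\text{weight she has received})\cdot\one[\text{she holds a man of tier }j]
\;-\;(\text{weight she has received from tier }j)
\]
is an exact martingale (Lemma~\ref{lem:mart}). A second moment bound on it is all we need.
\item The comparison with a coupon collector requires that few proposals be repeated. We always let the unmatched man with the fewest attempts move next. If $u$ men are unmatched after $t$ steps, he has made at most $t/u$ attempts, so he is unlikely to repeat one until the run is nearly over (Proposition~\ref{prop:coupon}).
\end{itemize}
From the literature we assume only the correctness of DA for any order of proposals and textbook probability.

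\subsection{Related literature}

The coupling of DA with a coupon collector, and the principle of deferred decisions, come from~\cite{Wil72,Knu76}. They are adapted to public scores in~\cite{ABSTZ}. From that paper we also take the acceptance probability in Lemma~\ref{lem:deferred}(c), and the plan of computing a woman's rank from the total weight of her proposers while setting aside women with few proposals. We prove these steps here in the form we need.

A woman in DA acts as a weighted reservoir sampler of size one~\cite{Cha82}, whose input reacts to her choices. Ben-Eliezer and Yogev~\cite{BY20} use a martingale to analyze unweighted reservoir sampling against an adaptive adversary, and ours is a weighted version of theirs. Our bound on repeated proposals is close to an argument of Ortega~\cite{Ort26} for the immediate acceptance mechanism. There, the rounds of the mechanism keep the number of applications per student low while many students are unmatched. We get the same effect in DA by choosing the order of moves.

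Ashlagi, Braverman and Zhao~\cite{ABZ23} study more general logit markets through Knuth's integral formula. They show that in every stable matching the rescaled ranks have a nearly exponential empirical distribution, with a parameter that depends on the matching. That statement does not by itself give the averages in (i) and (ii). We know of no earlier proof of (i)--(iii) other than the original one.

Section~\ref{sec:prelim} sets up the process and Section~\ref{sec:coupon} counts its steps. Section~\ref{sec:men} proves (i), and Section~\ref{sec:women} proves (ii) and (iii).

\section{Definitions and Preliminaries}\label{sec:prelim}

There is a set $M$ of $n$ men and a set $W$ of $n$ women, and each agent strictly ranks the whole opposite side. A perfect matching is \emph{stable} if no man and woman both prefer each other to their partners. We write $\mu$ for the man-optimal stable matching. The \emph{rank} $r_a$ of an agent $a$ is the position of $\mu(a)$ on $a$'s list, the first position being the best.

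In DA, an unmatched man proposes to his favorite woman among those he has not yet tried. She keeps the better of him and her current partner, if any, and the other man is left unmatched. This repeats until all men are matched.

\begin{lemma}[\cite{GS62,MW71}]\label{lem:order}
For every preference profile and every way of choosing the next unmatched man, DA ends with the matching $\mu$. In particular, each man $m$ makes exactly $r_m$ proposals.
\end{lemma}

\begin{definition}\label{def:market}
Fix positive vectors $\bm\epsilon,\bm\alpha\in\mathbb{R}^{k_1}$ and $\bm\delta,\bm\beta\in\mathbb{R}^{k_2}$ with $\sum_i\epsilon_i=\sum_j\delta_j=1$. In the \emph{tiered market}, $W$ is partitioned into sets $W_i$ of size $\epsilon_in$, and $M$ into sets $M_j$ of size $\delta_jn$.\footnote{Rounding the sizes changes the proportions by $O(1/n)$, which affects none of our estimates.} Women in $W_i$ have score $\alpha_i$, and a man $m\in M_j$ has score $\beta(m)=\beta_j$. The $2n$ preference lists are independent. Each is obtained by sampling the opposite side without replacement, with probabilities proportional to score.
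\end{definition}

All results below concern this market. Let $\pi$ be the distribution on $W$ that gives each $w\in W_i$ mass $\pi_w=\pi_i:=\alpha_i/(n\,\ea)$. Its extreme values $\pim$ and $\pi_{\max}$ are both $\Theta(1/n)$.

\subsection{Running deferred acceptance with re-proposals}

We generate the lists from the following independent data. Each man has an infinite sequence of independent samples from $\pi$, and ranks the women in order of first appearance. Each woman $w$ has independent exponential variables $Y_{wm}$ of rate $\beta(m)$, and ranks the men by increasing $Y_{wm}$. These lists have the law in Definition~\ref{def:market}; for the women, this follows from memorylessness.

\begin{definition}\label{def:process}
Start from the empty matching. While some man is unmatched, perform steps $t=1,2,\dots$ as follows.
\begin{itemize}
\item Let $m_t$ be the unmatched man who has taken the fewest steps so far, with ties broken in a fixed order. He reads the next entry $w_t$ of his sequence.
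\item If he has read $w_t$ before, the step is a \emph{re-proposal} and the matching does not change. Otherwise the step is a \emph{proposal}, and $w_t$ responds as in DA.
\end{itemize}
Let $T$ be the total number of steps and $R$ the number of re-proposals.
\end{definition}

The word ``proposal'' never includes re-proposals. The proposals form a run of DA, so the process almost surely ends, and it ends with $\mu$. At any moment, $\Gamma_w$ denotes the total score of the men who have proposed to $w$, and $\Gamma_{j\to w}$ denotes the part of it that comes from $M_j$. When no moment is specified, we mean the final values.

The \emph{history} $H_t$ lists the man, the woman and the outcome of each of the first $t$ steps. We set $H_t=H_T$ for $t>T$.

\begin{lemma}\label{lem:deferred}
Conditionally on $H_t$, or on the complete history $H_T$:
\begin{enumerate}[label=(\alph*)]
\item if the process has not ended, the next woman read has law $\pi$ and is independent of the women's lists;
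\item the women's lists are independent of one another;
\item if $m$ has not proposed to $w$, then $w$ prefers $m$ to all her proposers so far with probability $\beta(m)/(\beta(m)+\Gamma_w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a possible history $h$, complete or not, and let $P_w$ be the set of men who propose to $w$ in $h$. The history $h$ occurs if and only if each man's sequence begins with the entries he reads in $h$, and each woman $w$ orders $P_w$ consistently with her responses in $h$. Each of these conditions involves one agent. So the agents remain independent given $h$, and unread entries keep their law. This proves (a) and (b).

Part (c) is trivial if $P_w$ is empty. Otherwise, by memorylessness, $y=\min_{m'\in P_w}Y_{wm'}$ has law $\Exp(\Gamma_w)$ and is independent of how $w$ orders $P_w$. The variable $Y_{wm}$ is independent of both. Hence $\P[Y_{wm}<y\mid h]=\beta(m)/(\beta(m)+\Gamma_w)$.
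\end{proof}

We use the following standard bound twice.

\begin{lemma}\label{lem:L2}
Let $D_t$ be a function of $H_t$ that vanishes when $t>T$. Suppose that $\E[D_t\mid H_{t-1}]=0$ and $\E[D_t^2\mid H_{t-1}]\le v$ for all $t\ge1$, where $v$ is deterministic. Then $\E\big|\sum_tD_t\big|\le\sqrt{v\,\E T}$.
\end{lemma}

\begin{proof}
The $D_t$ are orthogonal, and $H_{t-1}$ determines whether $T\ge t$. So for every $k$,
\[
\E\Big(\sum_{t\le k}D_t\Big)^2=\sum_{t\le k}\E D_t^2\le v\sum_{t\ge1}\P[T\ge t]=v\,\E T.
\]
Now apply Fatou's lemma and the Cauchy--Schwarz inequality.
\end{proof}

\subparagraph*{Notation.}
Put $L=\ln n$ and $x^+=\max(x,0)$. We assume that $n$ is large. Implicit constants depend only on $\bm\epsilon,\bm\alpha,\bm\delta,\bm\beta$. For random variables $X$ and $X'$ we write
\[
X\approx X'\qquad\text{to mean}\qquad \E|X-X'|=O(n\sqrt L).
\]
This relation is transitive. We may add a bounded number of such relations, and we may multiply both sides by a bounded random variable.

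\section{The Coupon Collector and the Number of Re-proposals}\label{sec:coupon}

Extend $w_1,\dots,w_T$ by fresh samples from $\pi$. By Lemma~\ref{lem:deferred}(a), the resulting infinite sequence is i.i.d. Let $U_t$ be the number of women missing from $w_1,\dots,w_t$. A woman is matched from her first appearance onward, so exactly $U_t$ men are unmatched after step $t\le T$. Thus $T=\min\{t:U_t=0\}$ is a coupon collector time. Put
\[
\tau=\frac{L}{\pim}=\frac{\ea}{\alpha_{\min}}\,n\ln n,
\qquad
t_0=\left\lfloor\frac{L-\sqrt L}{\pim}\right\rfloor,
\]
and let $R_0$ be the number of re-proposals made at steps $t\le t_0$.

\begin{proposition}\label{prop:coupon}
We have $T\approx\tau$ and $R\approx0$. Moreover, $\P[T\le t_0]=O(L^{-3})$ and $\E R_0=O(n/L^2)$.
\end{proposition}

\begin{proof}
Fix a tier of women with score $\alpha_{\min}$, and let $V\le U_{t_0}$ count its members missing from $w_1,\dots,w_{t_0}$. Since $\pim^2t_0=o(1)$,
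\[
\E V=\Theta(n)\,(1-\pim)^{t_0}=\Theta\big(e^{\sqrt L}\big).
\]
The events that two given members are missing are negatively correlated, because $1-2\pim\le(1-\pim)^2$. So $\Var V\le\E V$, and Chebyshev's inequality gives
\begin{equation}\label{eq:unmatched}
\P[T\le t_0]\le\P[U_{t_0}<L^4]\le\P[V<\tfrac12\E V]\le 4/\E V=O(L^{-3}).
\end{equation}

Let $t\le t_0$. If $U_{t-1}\ge L^4$, then by the choice of $m_t$ he has taken at most $t_0/L^4$ earlier steps. Given such a history, step $t$ is a re-proposal with probability at most $\pi_{\max}t_0/L^4=O(L^{-3})$. The other case, $U_{t-1}<L^4$, has probability $O(L^{-3})$ by~\eqref{eq:unmatched}. Summing over $t\le t_0$ gives $\E R_0=O(n/L^2)$.

Finally, a union bound over the women gives
\[
\E(T-\lceil\tau\rceil)^+=\sum_{t\ge\lceil\tau\rceil}\P[T>t]
\le\sum_{t\ge\lceil\tau\rceil}n(1-\pim)^t\le\frac1{\pim}=O(n).
\]
As $\lceil\tau\rceil-t_0=O(n\sqrt L)$, it follows that $(T-t_0)^+\approx0$. By~\eqref{eq:unmatched}, also $(t_0-T)^+\approx0$. Hence $T\approx t_0\approx\tau$, and $0\le R\le R_0+(T-t_0)^+\approx0$.
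\end{proof}

In particular, $\E T=O(nL)$.

\section{Rank of the Men}\label{sec:men}

Let $S_j=\sum_{m\in M_j}r_m$ be the number of proposals made by $M_j$, and let $G=\sum_j\beta_jS_j$. Let $N_{ij}$ be the number of women in $W_i$ whose partner under $\mu$ lies in $M_j$.

\subsection{Proposals received and proposals kept}

The first lemma says that each tier spreads its proposals over the women according to $\pi$.

\begin{lemma}\label{lem:spread}
For every $j$ we have $\sum_{w\in W}|\Gamma_{j\to w}-\pi_w\beta_jS_j|\approx0$. Consequently, $\sum_{w\in W}|\Gamma_w-\pi_wG|\approx0$.
\end{lemma}

\begin{proof}
For each woman $w$, let
\[
X_w=\sum_{t\le T}\one[m_t\in M_j]\,\big(\one[w_t=w]-\pi_w\big).
\]
The man $m_t$ is determined by $H_{t-1}$. By Lemma~\ref{lem:deferred}(a), we can therefore apply Lemma~\ref{lem:L2} with $v=\pi_w$, and we get $\E|X_w|\le\sqrt{\pi_w\E T}=O(\sqrt L)$. Deleting the re-proposal steps from $X_w$ leaves $\Gamma_{j\to w}/\beta_j-\pi_wS_j$. For each deleted step, the absolute values of its terms sum over $w$ to at most $2$. Thus
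\[
\sum_w\big|\Gamma_{j\to w}/\beta_j-\pi_wS_j\big|\le\sum_w|X_w|+2R\approx0.
\]
This is the first claim. The second follows by summing over $j$.
\end{proof}

The second lemma connects the proposals women receive to the partners they keep.

\begin{lemma}\label{lem:mart}
For all $i$ and $j$,
\[
\sum_{w\in W_i:\ \mu(w)\in M_j}\Gamma_w\ \approx\ \sum_{w\in W_i}\Gamma_{j\to w}.
\]
\end{lemma}

\begin{proof}
At any moment, let $I_w$ be $1$ if $w$ currently holds a man of $M_j$, and $0$ otherwise. We follow the quantity
\[
Z=\sum_{w\in W_i}\big(\Gamma_wI_w-\Gamma_{j\to w}\big).
\]
It starts at $0$, and its final value is the difference of the two sides.

Condition on $H_{t-1}$ and $w_t$. Step $t$ leaves $Z$ unchanged unless it is a proposal to a woman $w\in W_i$. In that case put $b=\beta(m_t)$ and $\chi=\one[m_t\in M_j]$, and let $\Gamma,I$ be the values of $\Gamma_w,I_w$ before the step. By Lemma~\ref{lem:deferred}, the change in $Z$ is
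\[
D_t=
\begin{cases}
(\Gamma+b)\chi-\Gamma I-b\chi=\Gamma(\chi-I)
 &\text{with probability }\frac{b}{\Gamma+b}\text{ (she accepts)},\\[4pt]
(\Gamma+b)I-\Gamma I-b\chi=-b(\chi-I)
 &\text{with probability }\frac{\Gamma}{\Gamma+b}\text{ (she rejects)}.
\end{cases}
\]
Its mean is $0$, and its second moment is $b\Gamma(\chi-I)^2\le\beta_{\max}^2n$. By Lemma~\ref{lem:L2}, the final value satisfies $\E|Z|\le\beta_{\max}\sqrt{n\,\E T}=O(n\sqrt L)$.
\end{proof}

\begin{remark}
The same calculation works with $W$ in place of $W_i$ and a single man $m$ in place of $M_j$. Since $Z$ is then a bounded martingale, we get the identity $\E r_m=\E[\Gamma_{\mu(m)}]/\beta(m)$ for every $n$. We do not use it below, but it displays the factor $1/\beta(m)$ in a man's rank with no approximation.
\end{remark}

\subsection{Counting couples}

\begin{theorem}\label{thm:men}
In the tiered market, the average rank $\RM_j=S_j/(\delta_jn)$ of the men in tier $j$ satisfies
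\[
\E\left|\frac{\RM_j}{\rho^M_j}-1\right|=O\left(\frac1{\sqrt{\ln n}}\right),
\qquad\text{where}\quad
\rho^M_j=\frac{\ea}{\alpha_{\min}}\cdot\frac1{\dbi}\cdot\frac{\ln n}{\beta_j}.
\]
Hence for every $\eta>0$, we have $|\RM_j-\rho^M_j|\le\eta\rho^M_j$ with probability $1-O(1/(\eta\sqrt{\ln n}))$.
\end{theorem}

\begin{proof}
Applying Lemma~\ref{lem:spread} to each side of Lemma~\ref{lem:mart} gives $N_{ij}\,\pi_iG\approx\epsilon_in\,\pi_i\beta_jS_j$. Divide by the constant $n\pi_i$:
\begin{equation}\label{eq:key}
G\,\frac{N_{ij}}{n}\approx\epsilon_i\,\beta_jS_j .
\end{equation}
Every man is matched, so $\sum_iN_{ij}=\delta_jn$. Summing~\eqref{eq:key} over $i$ therefore gives $\delta_jG\approx\beta_jS_j$. Divide this by $\beta_j$, sum over $j$, and use Proposition~\ref{prop:coupon}:
\[
(\dbi)\,G\approx\sum_jS_j=T-R\approx\tau .
\]
With $g:=\tau/(\dbi)=\Theta(nL)$, we have shown that
\begin{equation}\label{eq:solved}
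G\approx g\qquad\text{and}\qquad\beta_jS_j\approx\delta_jg .
\end{equation}
Since $\RM_j/\rho^M_j=\beta_jS_j/(\delta_jg)$, the second relation is the claimed bound. The probability statement follows from Markov's inequality.
\end{proof}

\section{Rank of the Women and the Match Types}\label{sec:women}

\subsection{Average rank of the women}

We now know the weight that a typical woman receives, and it remains to convert weight into rank.

\begin{theorem}\label{thm:women}
In the tiered market, the average rank $\RW_i=(\epsilon_in)^{-1}\sum_{w\in W_i}r_w$ of the women in tier $i$ satisfies
\[
\E\left|\frac{\RW_i}{\rho^W_i}-1\right|=O\left(\frac1{\sqrt{\ln n}}\right),
\qquad\text{where}\quad
\rho^W_i=(\db)(\dbi)\,\frac{\alpha_{\min}}{\alpha_i}\cdot\frac n{\ln n}.
\]
Hence for every $\eta>0$, we have $|\RW_i-\rho^W_i|\le\eta\rho^W_i$ with probability $1-O(1/(\eta\sqrt{\ln n}))$.
\end{theorem}

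\begin{proof}
Let $B=n\,\db$ be the total score of the men, and let $\gamma=\pi_ig=\Theta(L)$. Then $\rho^W_i=B/\gamma$. By Lemma~\ref{lem:spread} and~\eqref{eq:solved},
\begin{equation}\label{eq:weights}
\sum_{w\in W_i}|\Gamma_w-\gamma|\le\sum_{w\in W_i}|\Gamma_w-\pi_wG|+|G-g|\approx0 .
\end{equation}

Put $e_w=\E[r_w\mid H_T]$. Given $H_T$, the ranks $r_w\in[1,n]$ are independent by Lemma~\ref{lem:deferred}(b). Their sum over $W_i$ thus has conditional variance at most $n^3$, and so
\begin{equation}\label{eq:noise}
\E\Big|\sum_{w\in W_i}(r_w-e_w)\Big|\le n^{3/2}.
\end{equation}
Each woman ends with her favorite proposer. By Lemma~\ref{lem:deferred}(c), $e_w=1+\sum_m\beta(m)/(\beta(m)+\Gamma_w)$, where $m$ ranges over the men who did not propose to her. These men have total score $B-\Gamma_w$, and each denominator lies between $\Gamma_w$ and $\Gamma_w+\beta_{\max}$. Hence
\begin{equation}\label{eq:sandwich}
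\frac{B}{\Gamma_w+\beta_{\max}}\le e_w\le\frac B{\Gamma_w}.
\end{equation}

Let $F$ be the set of women who receive fewer than $L/2$ proposals. If $T>t_0$, then each $w\in F$ either is the target of one of the $R_0$ early re-proposals, or appears fewer than $L/2$ times in $w_1,\dots,w_{t_0}$. Her number $A$ of appearances is binomial with mean $\lambda=\pi_wt_0\ge3L/4$. The Chernoff bound $\P[A\le(1-x)\lambda]\le e^{-x^2\lambda/2}$ with $x=1/3$ gives $\P[A<L/2]\le n^{-1/24}$. By Proposition~\ref{prop:coupon},
\[
\E|F|\le n\,\P[T\le t_0]+\E R_0+n^{23/24}=O(n/L^2).
\]

For $w\in F$ we use the trivial bound $|e_w-B/\gamma|=O(n)$. For $w\notin F$ we have $\Gamma_w\ge\beta_{\min}L/2$, so~\eqref{eq:sandwich} gives
\[
\Big|e_w-\frac B\gamma\Big|\le\frac{B\,(|\Gamma_w-\gamma|+\beta_{\max})}{\Gamma_w\,\gamma}
=O\Big(\frac n{L^2}\Big)\big(|\Gamma_w-\gamma|+1\big).
\]
Summing over $W_i$ and using~\eqref{eq:weights} and~\eqref{eq:noise}, we obtain
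\[
\E\Big|\sum_{w\in W_i}(r_w-\rho^W_i)\Big|
\le n^{3/2}+O(n)\cdot O\Big(\frac n{L^2}\Big)+O\Big(\frac n{L^2}\Big)\cdot O(n\sqrt L)
=O\Big(\frac{n^2}{L^{3/2}}\Big).
\]
Dividing by $\epsilon_in\rho^W_i=\Theta(n^2/L)$ proves the first claim, and Markov's inequality proves the second.
\end{proof}

\subsection{Concentration of match types}

\begin{theorem}\label{thm:types}
In the tiered market, for all tiers $i$ and $j$,
\[
\E\left|\frac{N_{ij}}{\epsilon_i\delta_jn}-1\right|=O\left(\frac1{\sqrt{\ln n}}\right).
\]
Hence $N_{ij}/n\to\epsilon_i\delta_j$ in probability, and every $w\in W_i$ satisfies $\P[\mu(w)\in M_j]=\delta_j+O(1/\sqrt{\ln n})$.
\end{theorem}

\begin{proof}
Since $0\le N_{ij}/n\le1$, relations~\eqref{eq:key} and~\eqref{eq:solved} give
\[
g\,\frac{N_{ij}}n\approx G\,\frac{N_{ij}}n\approx\epsilon_i\beta_jS_j\approx\epsilon_i\delta_j\,g .
\]
Dividing by $\epsilon_i\delta_jg=\Theta(nL)$ proves the bound. By symmetry among the women of $W_i$, we have $\P[\mu(w)\in M_j]=\E N_{ij}/(\epsilon_in)$, which gives the last claim.
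\end{proof}

\section{Summary}

In a balanced market with fixed tiers and scores, the average ranks and the match types of the man-optimal matching all come from relation~\eqref{eq:key} and the length of the coupon collector process. That relation needs only second moment bounds for two martingales, and it can be solved because the number of married men in each tier is known in advance.

The martingale of Lemma~\ref{lem:mart} does not depend on how the men choose whom to approach. It may therefore be useful in markets we have not treated, such as those with unequal sides or with men who score the women differently. There one would need substitutes for Proposition~\ref{prop:coupon} and Lemma~\ref{lem:spread}.

\end{document}
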